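# Approximating Least Cores of Supermodular Games for Every Concave Size-Dependent Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong least core asks every coalition to lose the same amount by deviating, and the weak least core asks for a loss proportional to its size. Both can be computed in polynomial time for supermodular games. We let the required loss be an arbitrary nonnegative concave function $g$ of coalition size. For every such $g$, we determine up to a factor $O(\log^{3/2}n)$ how well the least core value of an $n$-player supermodular game can be approximated with polynomially many value queries. The answer is an explicit quantity $\Gamma(g)$. One value division, computed in randomized polynomial time without knowing $g$, achieves ratio $O(\Gamma(g)\log n)$ for all $g$ at once. For nondecreasing $g$, averaging a strong and a weak least core division is already optimal up to logarithmic factors. For $g(k)=k^\theta$ with fixed $0<\theta<1$, the optimal ratio is $\Theta(n^{\theta(1-\theta)})$. Induced subgraph games on hypergraphs are much easier: for nondecreasing or symmetric $g$, we obtain a partition formula and an algorithm that are accurate within $O(\log n)$.

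## Introduction

Parties that share a service must agree on how to split the savings. Riders in a shared taxi, for example, stay together only if no subgroup would pay less in a taxi of its own. The value divisions with this property form the *core*, which is nonempty in every supermodular game (Shapley 1971).

A division in the core can still be fragile, because the worth of a coalition is only an estimate. Hatano and Yoshida (2017) therefore asked for the stablest division of a supermodular game. They studied two answers, the *strong* and the *weak least core* (Shapley and Shubik 1966), and characterized both through partitions and copartitions of the players.

These two answers correspond to two assumptions about the error. Suppose that the contribution of player $v$ to a deviating coalition is misjudged by $\boldsymbol z(v)$, where $\boldsymbol z\in\epsilon Z$ for a known set $Z$. A division survives all such errors exactly when each coalition $S$ would lose at least $\epsilon\max_{\boldsymbol z\in Z}\boldsymbol z(S)$ by deviating. The $\ell_1$ ball gives the strong least core, and the $\ell_\infty$ ball gives the weak one. The Euclidean ball requires a loss of $\epsilon\sqrt{|S|}$ and is covered by neither. This raises the question of which notions of the stablest division can be computed, and how well the others can be approximated.

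In this paper, we answer this question when the required loss is $\epsilon g(|S|)$ for a nonnegative concave function $g$, called the *margin*. Up to a factor of three, this includes every convex error set that is symmetric in the players and about the origin.

- **Approximability.** We define an explicit number $\Gamma(g)$. A randomized polynomial-time algorithm achieves ratio $8\Gamma(g)$, and a single division achieves $O(\Gamma(g)\log n)$ for all margins (Theorem 1). With polynomially many value queries, any approximation of the least core value has ratio $\Omega(\Gamma(g)/\log^{3/2}n)$ (Theorem 2).
- **The role of the strong and weak least cores.** A polylogarithmic ratio is possible exactly when $g$ is within a polylogarithmic factor of an affine function (Theorem 3). Exact computation is possible exactly when $g$ is affine apart from boundedly many extreme sizes (Theorem 4). Both statements refer to polynomially many queries.
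- **Errors in $\ell_p$.** Here we find the optimal ratio up to a constant. Up to logarithmic factors, the lower bound holds even for algorithms that output only a division (Theorem 5).
- **Specific games.** For the induced subgraph game and nondecreasing or symmetric margins, the partition formula of Hatano and Yoshida extends with a loss of $O(\log n)$ (Theorem 6). For the airport game there is an exact formula for every margin (Theorem 7).

| Error set | $g(k)$ | Order of $\Gamma(g)$ |
|---|---|---|
| $\ell_1$ ball (strong) | $1$ | $1$ |
| $\ell_\infty$ ball (weak) | $k$ | $1$ |
| $\ell_p$ ball, $\theta=1-1/p$ | $k^\theta$ | $n^{\theta(1-\theta)}$ |
| At most $K<n$ errors of size at most one | $\min\{k,K\}$ | $\min\{K,n/K\}$ |
| Euclidean ball, errors summing to zero | $\sqrt{k(n-k)/n}$ | $\sqrt n$ |

The last row is the problem of finding the largest Euclidean ball inside the core.

## Related Work

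Polynomial-time algorithms for the strong least core of supermodular games were given by Kuipers (1996) and Faigle, Kern, and Kuipers (2001). Maggiorano, Sosso, and Stauffer (2025) gave a faster combinatorial one. Weighted excesses appear in the weighted nucleoli of Derks and Haller (1999) and in the least core concepts of Faigle, Kern, and Paulusma (2000), who proved hardness for spanning tree games. Li and Conitzer (2015) related least cores to stability under noise. We know of no earlier classification of margins for supermodular games.

Technically, the closest work is that of Svitkina and Fleischer (2011). They approximate submodular sparsest cut by minimizing against random modular functions, and they prove lower bounds by hiding a set in a matroid rank function, as do Goemans et al. (2009). We use both ideas. For symmetric games and $g(k)=k(n-k)$, our problem is their uniform sparsest cut problem, and their bounds have sharper logarithmic factors. What is new here is a pair of bounds that match separately for each margin, in a problem where the division is also being optimized. Brieden et al. (2001) studied the oracle complexity of radii of general convex bodies.

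For hypergraphs, we use multicommodity flows (Leighton and Rao 1999), spreading constraints (Even et al. 1999), and the random clustering of Calinescu, Karloff, and Rabani (2004). We sum over all radii in the manner of Fakcharoenphol, Rao, and Talwar (2004).

## Preliminaries

Let $V=[n]$ with $n\ge3$, and write $\boldsymbol x(S)=\sum_{v\in S}\boldsymbol x(v)$. A set $S$ is *nontrivial* if $\emptyset\ne S\ne V$. We write $\log$ for $\log_2$ and put
$$\langle k\rangle=k(n-k)/n,$$
so that $\frac12\min\{k,n-k\}\le\langle k\rangle\le\min\{k,n-k\}$. The sizes $k$ and $m$ range over $[n-1]$ unless stated otherwise.

Submodular functions can be minimized in polynomial time, and so can linear programs with a polynomial-time separation oracle (Grötschel, Lovász, and Schrijver 1988). For algorithms, we assume rational data and ignore the rounding of square roots.

Let $X_{k,m}$ be the size of the intersection of a fixed $k$-set with a uniformly random $m$-set. Put
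$$\mu=km/n,\qquad s=\langle k\rangle\langle m\rangle/n\le\mu.$$
Then $X_{k,m}$ has mean $\mu$ and variance $\sigma^2=\langle k\rangle\langle m\rangle/(n-1)$, with $s\le\sigma^2\le\min\{2s,\mu\}$. It is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982).

**Lemma 1.** *For $L\ge1$,*
$$\Pr\big[X_{k,m}>\mu+2\sqrt{sL}+L\big]\le e^{-L},\qquad \Pr\big[X_{k,m}\ge\mu+\tfrac18\min\{s,\sqrt s\}\big]\ge\frac1{32n^2}.$$

*Proof.* The first bound is Bernstein's inequality. For the second, let $Y=X_{k,m}-\mu$ and $a=\min\{s,\sqrt s\}\ge1/(4n)$. Since $\mathbb EY^4\le3\sigma^4+\sigma^2$, Hölder's inequality gives $\mathbb E|Y|\ge\sigma^2/\sqrt{3\sigma^2+1}\ge a/2$. Hence $\mathbb E\max\{Y,0\}\ge a/4$. As $Y\le n$, we get $\Pr[Y\ge a/8]\ge a/(8n)$. ∎

### Margins

A *margin* is a concave function $g:\{0,\dots,n\}\to\mathbb R_+$, not identically zero, with $g(0)=g(n)=0$. Formulas such as $g(k)=k^\theta$, and the word *nondecreasing*, refer to $k\in[n-1]$. By concavity, $g(k)/k$ is nonincreasing and $g(k)/(n-k)$ is nondecreasing.

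The *tent* at $m$ is the margin $t_m(k)=\min\{k,m\}-km/n$. Its peak value is $t_m(m)=\langle m\rangle$. With $\kappa_m=2g(m)-g(m-1)-g(m+1)\ge0$, we have
$$g=\sum_m\kappa_mt_m,\qquad\text{and}\qquad \frac{g(m)}{\langle m\rangle}\,t_m\le g\ \text{ for every }m. \tag{1}$$
The identity follows by comparing second differences, and the inequality follows from concavity.

**Lemma 2.** *Every margin satisfies*
$$\sum_{m\le n/2}\kappa_m\le2g(1),\qquad\sum_{m>n/2}\kappa_m\le2g(n-1),\qquad\sum_m\frac{\kappa_m\langle m\rangle}{g(m)}\le4\log n.$$

*Proof.* For the first two bounds, evaluate (1) at $1$ and $n-1$. For the third, group the sizes $m$ by whether $m\le n/2$ and by $\lfloor\log\min\{m,n-m\}\rfloor$. There are at most $2\log n$ groups. If $m$ and $m'$ lie in the same group $J$, then $t_{m'}(m)\ge\langle m'\rangle/2$. Thus $g(m)\ge\frac12\sum_{m'\in J}\kappa_{m'}\langle m'\rangle$ for all $m\in J$, and $J$ contributes at most $2$. ∎

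The next lemma shows that margins capture symmetric error sets.

**Lemma 3.** *Let $Z=-Z\ne\{\boldsymbol0\}$ be a compact convex subset of $\mathbb R^V$ that is invariant under permutations, and let $\gamma(k)=\max_{\boldsymbol z\in Z}\boldsymbol z([k])$. There is a margin $g$ with $\gamma\le g\le3\gamma$ on $[n-1]$.*

*Proof.* The value $\gamma(k)$ is a permutation-invariant seminorm of $\boldsymbol1_{[k]}$. Let $0\le a<k<b\le n$. Averaging over the $k$-subsets of $[b]$ gives $\frac kb\gamma(b)\le\gamma(k)$. The indicator vectors of the $k$-sets containing $[a]$ have average $\tau\boldsymbol1_{[a]}+(1-\tau)\boldsymbol1_V$, where $\tau=\frac{n-k}{n-a}$ and $1-\tau\le\frac kn$. Hence $\tau\gamma(a)\le\gamma(k)+\frac kn\gamma(n)\le2\gamma(k)$.

The chord of $\gamma$ from $a$ to $b$, evaluated at $k$, puts weight at most $\tau$ on $\gamma(a)$ and at most $k/b$ on $\gamma(b)$. So the least concave majorant of $\gamma$ is at most $3\gamma$. Resetting its value at $n$ to zero gives $g$. ∎

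### Cooperative Games

A *supermodular game* is a function $\nu:2^V\to\mathbb R$ with $\nu(\emptyset)=0$ and $\nu(S)+\nu(T)\le\nu(S\cap T)+\nu(S\cup T)$. A *value division* is a vector $\boldsymbol x$ with $\boldsymbol x(V)=\nu(V)$. The *surplus* of $S$ is $\boldsymbol x(S)-\nu(S)$, and $\boldsymbol x$ is in the *core* if no surplus is negative.

The *$g$-least core value* $\epsilon_g(\nu)$ is the optimum of
$$\begin{array}{ll}\max&\epsilon\\ \text{s.t.}&\boldsymbol x(S)-\nu(S)\ge\epsilon\,g(|S|)\quad\text{for all nontrivial }S,\\&\boldsymbol x(V)=\nu(V).\end{array}\tag{2}$$
It is nonnegative because the core is nonempty. The margins $g(k)=1$ and $g(k)=k$ give the strong and weak values $\epsilon_{\rm s}$ and $\epsilon_{\rm w}$. Hatano and Yoshida use the opposite sign for these values. Adding a modular function to $\nu$ does not change $\epsilon_g$, so our lower bounds also hold for nonnegative games.

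Summing the constraints over a partition $\mathcal P$ of $V$ with at least two parts gives
$$\epsilon_g(\nu)\le\frac{\nu(V)-\sum_{S\in\mathcal P}\nu(S)}{\sum_{S\in\mathcal P}g(|S|)}.\tag{3}$$

*Reflection* replaces $\nu(S)$ by $\nu(V\setminus S)-\nu(V)$, $g(k)$ by $g(n-k)$, and $\boldsymbol x$ by $-\boldsymbol x$. It preserves supermodularity and the optimum of (2).

An *$\alpha$-approximate solution* is a feasible pair $(\boldsymbol x,\epsilon)$ of (2) with $\epsilon\ge\epsilon_g/\alpha$. An *$\alpha$-approximation of the value* is a number in $[\epsilon_g/\alpha,\epsilon_g]$. The former provides the latter. A *$Q$-query algorithm* knows $g$, evaluates $\nu$ on at most $Q\ge1$ sets, may use randomness and unlimited time, and succeeds with probability at least $2/3$ on every supermodular game.

## Characterization of Approximability

For a margin $g$, define
$$g_0(k)=\frac{\max\{(n-k)\,g(1),\ k\,g(n-1)\}}{n-1},\qquad g_1(k)=\max_m\ g(m)\min\Big\{\frac{\langle k\rangle}n,\sqrt{\frac{\langle k\rangle}{n\langle m\rangle}}\Big\}.$$
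Equivalently, $g_1(k)=\max_m\frac{g(m)}{\langle m\rangle}\min\{s,\sqrt s\}$. Let $\hat g=\max\{g_0,g_1\}$, which is at most $g$ by concavity, and put
$$\Gamma(g)=\max_k\frac{g(k)}{\hat g(k)}.$$
We show that $\hat g$ is, up to logarithmic factors, the part of the margin that polynomially many queries can guarantee.

### Algorithm

**Theorem 1.** *For supermodular games given by a value oracle, each of the following can be computed in randomized polynomial time, with success probability at least $1-2^{-n}$.*

*(a) Given a margin $g$, an $8\Gamma(g)$-approximate solution.*

*(b) A single value division $\bar{\boldsymbol x}$ that, for every margin $g$, is part of a $64\Gamma(g)\log n$-approximate solution $(\bar{\boldsymbol x},\epsilon)$. The number $\epsilon$ can be computed from $g$ without further queries.*

*Proof.* Let $\mathcal A$ consist of all sets of size $1$ or $n-1$, together with $64n^3$ independent uniformly random $m$-sets for each $m$. For $A\in\mathcal A$ with $|A|=m$, let
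$$\boldsymbol y_A=\frac{g(m)}{\langle m\rangle}\Big(\boldsymbol1_A-\frac mn\boldsymbol1_V\Big).$$
By (1), $\boldsymbol y_A(S)\le\frac{g(m)}{\langle m\rangle}t_m(|S|)\le g(|S|)$ for every $S$.

Fix a nontrivial $S$ of size $k$. Taking $A=\{u\}$ with $u\in S$, or $A=V\setminus\{v\}$ with $v\notin S$, gives $\boldsymbol y_A(S)=g_0(k)$ for one of the two choices. By Lemma 1, for each $m$ some sampled $m$-set satisfies $|A\cap S|\ge\mu+\frac18\min\{s,\sqrt s\}$, except with probability $e^{-2n}$. A union bound over $S$ and $m$ shows that, with probability at least $1-2^{-n}$,
$$\max_{A\in\mathcal A}\boldsymbol y_A(S)\ge\hat g(|S|)/8\quad\text{for all nontrivial }S\text{ and all margins }g.\tag{4}$$

(a) Maximize $\epsilon$ subject to $\boldsymbol x(V)=\nu(V)$ and $\boldsymbol x(S)-\nu(S)\ge\epsilon\boldsymbol y_A(S)$ for all $S\subseteq V$ and $A\in\mathcal A$. Separation takes one submodular minimization for each $A$. This program relaxes (2), so its optimal solution $(\boldsymbol x,\epsilon')$ has $\epsilon'\ge\epsilon_g$. By (4), every nontrivial $S$ has surplus at least $\epsilon'\hat g(|S|)/8$. Hence $(\boldsymbol x,\epsilon'/(8\Gamma(g)))$ is feasible for (2).

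(b) Let $M$ be the set of sizes $m$ for which $\min\{m,n-m\}$ is a power of two. Then $|M|\le2\log n$. Solve the program in (a) for each tent $t_m$ with $m\in M$, obtaining $(\boldsymbol x^m,\epsilon'_m)$. Let $\bar{\boldsymbol x}$ be the average of the $\boldsymbol x^m$, all of which lie in the core.

Given $g$, put $g^m=\frac{g(m)}{\langle m\rangle}t_m$ and $\epsilon'=\min_{m\in M}\epsilon'_m\langle m\rangle/g(m)$. Since $g^m\le g$, we have $\epsilon'\ge\epsilon_g$.

For $k\le n/2$, choose $m\in M$ with $m\le k<2m$. Then $g(k)\le2g(m)\le4g^m(k)$. The case $k>n/2$ is symmetric, so $g\le4\max_{m\in M}g^m$. Because $\hat g(k)$ is a maximum of nonnegative multiples of values of $g$, it follows that $\hat g\le4\max_{m\in M}\widehat{g^m}$. The surplus of $S$ under $\bar{\boldsymbol x}$ is therefore at least
$$\frac{\epsilon'}{8|M|}\max_{m\in M}\widehat{g^m}(|S|)\ge\frac{\epsilon'g(|S|)}{64\,\Gamma(g)\log n}.\qquad∎$$

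### Lower bound

Fix $Q$ and let $L=\ln(10n^2Q)$. We start from the game $-h(|S|)$, where $h=\sum_m\kappa_mt_m$ is a margin. Each tent is the rank function of a uniform matroid minus a modular function. We hide the same coalitions in all of these matroids.

Let $R_1,\dots,R_b$ be disjoint sets of sizes $k_1,\dots,k_b$, and let $q_{i,m}\ge k_im/n$ be integers. Define
$$r_m(S)=\min\Big\{m,\ \Big|S\setminus\bigcup_iR_i\Big|+\sum_i\min\{|S\cap R_i|,q_{i,m}\}\Big\},\qquad f(S)=\sum_m\kappa_m\Big(r_m(S)-\frac mn|S|\Big).$$

**Lemma 4.** *The function $-f$ is a supermodular game with $f(V)=0$ and $f(S)\le h(|S|)$, and*
$$f(R_i)\le\sum_m\kappa_m(q_{i,m}-k_im/n).$$
*Suppose that each $R_i$ is uniformly distributed among the $k_i$-sets and that $\Pr[X_{k_i,m}>q_{i,m}]\le e^{-L}$ for all $i,m$. Then, with probability at least $9/10$, a $Q$-query algorithm has the same run on $-f$ as on $-h(|\cdot|)$.*

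*Proof.* Each $r_m$ is the rank function of a truncated partition matroid, so $f$ is submodular. We have $r_m(V)=m$ because $\min\{k_i,q_{i,m}\}\ge k_im/n$. The two upper bounds follow from $r_m(S)\le\min\{|S|,m\}$ and $r_m(R_i)\le q_{i,m}$.

Fix $S$ and $m$, and choose $S'\subseteq S$ of size $\min\{|S|,m\}$. If $|S'\cap R_i|\le q_{i,m}$ for all $i$, then $r_m(S)\ge r_m(S')=|S'|$, and so $r_m(S)=\min\{|S|,m\}$. For each $i$ the condition fails with probability at most $e^{-L}$. Hence $\Pr[f(S)\ne h(|S|)]\le n^2e^{-L}$. Now fix the random bits of the algorithm, and take a union bound over its queries on $-h(|\cdot|)$. ∎

By Lemma 1, the following *standard thresholds* satisfy the hypotheses, where $\mu$ and $s$ are taken at $(k_i,m)$:
$$q_{i,m}=\min\big\{k_i,\ m,\ \lfloor\mu+2\sqrt{sL}+L\rfloor\big\}.$$

**Theorem 2.** *For every margin $g$, a $Q$-query algorithm that $\alpha$-approximates the $g$-least core value of supermodular games has*
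$$\alpha\ge\frac{\Gamma(g)}{6\Lambda},\qquad\text{where }\Lambda=16\sqrt L\log n+12L.$$
*In particular, $\alpha=\Omega(\Gamma(g)/\log^{3/2}n)$ when $Q$ is polynomial in $n$.*

*Proof.* Take $h=g$. The game $-g(|\cdot|)$ has value $1$, since $(\boldsymbol0,1)$ is feasible and (3) gives the matching upper bound.

We first show that the standard thresholds give
$$f(R_i)\le\Lambda\,\hat g(k_i).\tag{5}$$
Say that $m$ is *on the side of* $k_i$ if both are at most $n/2$ or both exceed $n/2$. There are three cases.

- If $s>L$, then $q_{i,m}-\mu\le3\sqrt{sL}=3\sqrt L\min\{s,\sqrt s\}$.
- If $s\le L$ and $m$ is on the side of $k_i$, then $q_{i,m}-\mu\le3L$.
- If $s\le L$ and $m$ is on the other side, then $q_{i,m}-\mu\le t_m(k_i)\le4s\le4\sqrt L\min\{s,\sqrt s\}$.

By Lemma 2, the $\kappa_m$ on the side of $k_i$ sum to at most $4g_0(k_i)$. Moreover,
$$\sum_m\kappa_m\min\{s,\sqrt s\}\le g_1(k_i)\sum_m\frac{\kappa_m\langle m\rangle}{g(m)}\le4g_1(k_i)\log n.$$
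Together with Lemma 4, these bounds prove (5).

Let $k$ attain $\Gamma(g)$. By reflection we may assume $k\le n/2$. Let $R_1,\dots,R_b$ be a uniformly random partition of $V$ into $b=\lfloor n/k\rfloor\ge2$ parts whose sizes differ by at most one. Then $k\le k_i\le\min\{2k,2n/3\}$. Thus $\hat g(k_i)\le2\hat g(k)$ by the definition of $\hat g$, and $g(k_i)\ge g(k)/3$ by concavity. By (3) and (5),
$$\epsilon_g(-f)\le\frac{\sum_if(R_i)}{\sum_ig(k_i)}\le\frac{6\Lambda}{\Gamma(g)}.$$

With probability at least $1-\frac13-\frac13-\frac1{10}>0$, the algorithm is correct on both $-f$ and $-g(|\cdot|)$ and has the same run on both. Its output is then at least $1/\alpha$ and at most $6\Lambda/\Gamma(g)$. ∎

### Which margins are tractable

Let $\rho(g)=\max_kg(k)/g_0(k)$. The affine function through $(1,g(1))$ and $(n-1,g(n-1))$ lies between $g_0$ and $2g_0$, as one checks at the two endpoints. So $\rho(g)$ measures how far $g$ is from being affine.

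**Theorem 3.** *Every margin satisfies*
$$\rho(g)^{1/3}\le\Gamma(g)\le\min\{\rho(g),4\sqrt n\}.$$
*Hence a sequence of margins admits a polylogarithmic approximation with polynomially many queries if and only if $\rho(g)$ is polylogarithmic.*

*If $g$ is nondecreasing, then $\Gamma(g)=\rho(g)$. In this case the average of any strong least core division and any weak least core division gives a $2\Gamma(g)$-approximate solution.*

*Proof.* Write $\Gamma=\Gamma(g)$, $\rho=\rho(g)$ and $A=\max\{g(1),g(n-1)\}$. Clearly $1\le\Gamma\le\rho$, and
$$A\langle k\rangle/n\le g_0(k)\le A.$$
Concavity gives $g(k)\le4\langle k\rangle g_0(k)$, so $\rho\le n$. It also gives $g(k)\le4\sqrt n\,g_0(k)$ when $\langle k\rangle\le\sqrt n$. When $\langle k\rangle>\sqrt n$, the term $m=k$ gives $g_1(k)\ge g(k)/\sqrt n$. Thus $\Gamma\le4\sqrt n$.

If $\Gamma\ge\sqrt n$, then $\rho\le\Gamma^2$. Otherwise, let $m^*$ maximize $g(m)/\sqrt{\langle m\rangle}$, and call the maximum $B$. Then $g_1(k)\le B\sqrt{\langle k\rangle/n}$ for all $k$. In particular $g_1(m^*)\le g(m^*)/\sqrt n<g(m^*)/\Gamma$, which forces $g(m^*)\le\Gamma g_0(m^*)\le\Gamma A$.

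So $B\le\sqrt2\,\Gamma A$, which gives $\hat g\le\Gamma A$ and then $g\le\Gamma^2A$. It follows that $g_1(k)\le\Gamma^2A\langle k\rangle/n\le\Gamma^2g_0(k)$, and hence $g\le\Gamma^3g_0$. The claim on polylogarithmic ratios now follows from Theorems 1 and 2.

If $g$ is nondecreasing, then $g_1(k)\le g(n-1)\langle k\rangle/n\le g_0(k)$, so $\Gamma=\rho$. Since $g(k)\ge g(1)$ and $g(k)\ge kg(n-1)/(n-1)$, the number
$$\epsilon'=\min\Big\{\frac{\epsilon_{\rm s}}{g(1)},\frac{(n-1)\epsilon_{\rm w}}{g(n-1)}\Big\}$$
is at least $\epsilon_g$. Under the average of the two divisions, a $k$-set has surplus at least
$$\frac{\epsilon_{\rm s}+\epsilon_{\rm w}k}2\ge\frac{\epsilon'}2\Big(g(1)+\frac{k\,g(n-1)}{n-1}\Big)\ge\frac{\epsilon'g(k)}{2\rho}.\tag{6}$$
∎

The first four rows of the table follow by evaluating $\rho(g)$. In the last row, $g(k)=\sqrt{\langle k\rangle}$ and $\hat g=\Theta(1)$.

For exact computation, the relevant parameter is $d(g)=\max\{\min\{m,n-m\}:\kappa_m>0\}$. It equals $1$ exactly when $g$ is affine on $[n-1]$.

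**Theorem 4.** *Let $d=d(g)$. Program (2) can be solved exactly in $n^{2d}$ times polynomial time. If $d\ge2$, computing $\epsilon_g$ exactly requires more than $\binom nd/10$ queries. Thus polynomially many queries suffice if and only if $d$ is bounded.*

*Proof.* To separate, we check directly the sets with fewer than $d$ or more than $n-d$ elements. Every other set contains some $d$-set and avoids another, and $g$ is affine on the sizes $d,\dots,n-d$. One submodular minimization for each pair of disjoint $d$-sets therefore handles the rest.

For the lower bound, assume $\kappa_d>0$ by reflection. Take $h=g$ and hide one uniformly random $d$-set $R$. Use the thresholds $q_{1,d}=d-1\ge d^2/n$ and $q_{1,m}=\min\{d,m\}$ for $m\ne d$. Then $f(S)=g(|S|)$ for $S\ne R$, while $f(R)=g(d)-\kappa_d$. Applying (3) to $\{R,V\setminus R\}$ gives $\epsilon_g(-f)<1$. An algorithm making at most $\binom nd/10$ queries misses $R$ with probability at least $9/10$, so it cannot succeed on both $-f$ and $-g(|\cdot|)$. ∎

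### Errors bounded in $\ell_p$

For power margins we can remove the logarithmic gap. We can also rule out algorithms that find a good division without reporting how good it is.

**Theorem 5.** *Fix $0<\theta<1$ and $C\ge1$, and let $g(k)=k^\theta$.*

*(a) The average of a strong and a weak least core division gives a $2n^{\theta(1-\theta)}$-approximate solution.*

*(b) Every $n^C$-query algorithm that $\alpha$-approximates the value has $\alpha=\Omega(n^{\theta(1-\theta)})$.*

*(c) Every $Q$-query algorithm that outputs a value division $\boldsymbol x$ for which $(\boldsymbol x,\epsilon_g/\alpha)$ is feasible has $\alpha=\Omega\big(n^{\theta(1-\theta)}/(L\log n)\big)$.*

*The implied constants depend only on $\theta$ and $C$.*

*Proof.* (a) The middle expression in (6) is at least $\frac{\epsilon'}2\max\{1,kn^{\theta-1}\}\ge\frac{\epsilon'}2(kn^{\theta-1})^\theta$.

For the remaining parts, let $n$ be large and put $k=\lfloor n^{1-\theta}\rfloor\le n/2$.

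(b) Repeat the proof of Theorem 2 with this $k$ and $Q=n^C$. It suffices to choose thresholds with $f(R_i)=O(1)$, since then $\epsilon_g(-f)=O(k^{-\theta})$. We have $\mu\le2mn^{-\theta}$, and $\kappa_m=O(m^{\theta-2})$ for $m\le n-2$.

- For $m\le n^{\theta/2}$, we have $\Pr[X_{k_i,m}\ge j]\le\mu^j\le(2n^{-\theta/2})^j$. A constant threshold therefore suffices, and these terms contribute $O(1)$.
- For $n^{\theta/2}<m\le n-2$, the standard thresholds contribute $O\big(\sum_m m^{\theta-2}(\sqrt{Lmn^{-\theta}}+L)\big)=o(1)$.
- For $m=n-1$, we have $\kappa_m\le2n^\theta$, and the standard threshold contributes at most $\kappa_mk_i/n\le4$.

(c) Let $D$ be the set of powers of two that are at most $n/2$. Put $\mu_m=km/n$ and $w_m=\min\{1,\mu_m^{-1/2}\}$. Then $w_m\ge m^{\theta-1}$, because $m^{2\theta-1}\le n^\theta$. Apply Lemma 4 to
$$h=\sum_{m\in D}w_mt_m+n^\theta t_{n-1},$$
hiding one uniformly random $k$-set $R$ with the standard thresholds $q_m$. Here $q_{n-1}=k$, so the last tent is unchanged. Also $f(R)\le3L\log n+1$.

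We first show that $\epsilon_g(-f)\ge1/32$. For $m\in D$, let $\boldsymbol z_m$ equal $m/(2n)$ on $R$ and be constant outside $R$, with $\boldsymbol z_m(V)=m$. Its entries are at most $3m/(2n)\le3/4$. Define
$$\boldsymbol x^*=\sum_{m\in D}w_m\Big(\frac mn\boldsymbol1_V-\boldsymbol z_m\Big)+\frac{n^\theta}2\Big(\frac{\boldsymbol1_R}k-\frac{\boldsymbol1_V}n\Big).$$
Let $S$ be nontrivial, with $a=|S\cap R|$ and $a'=|S\setminus R|$. Its surplus is
$$\sum_{m\in D}w_m\big(r_m(S)-\boldsymbol z_m(S)\big)+n^\theta\Big(\frac{|S|}{2n}+\frac a{2k}\Big),\qquad r_m(S)=\min\{m,\ a'+\min\{a,q_m\}\}.$$
We always have $\boldsymbol z_m(S)\le m$ and $\boldsymbol z_m(S)\le\frac34(a'+\min\{a,q_m\})$. If $|S|\le n/2$, we also have $\boldsymbol z_m(S)\le\frac34m$. So each difference $r_m(S)-\boldsymbol z_m(S)$ is nonnegative, and it is at least $r_m(S)/4$ when $|S|\le n/2$.

If $|S|>n/2$, the surplus is at least $n^\theta/4$. Otherwise one of the following holds.

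- If $a'\ge|S|/2$, take $m\in D$ with $a'/2<m\le a'$. Its term is at least $m^\theta/4\ge|S|^\theta/16$.
- If $a\ge|S|/2$ and $\theta\ge1/2$, then $n^\theta\ge k$. The last term is at least $|S|/4$.
- If $a\ge|S|/2$ and $\theta<1/2$, take $m\in D$ with $a/4<\mu_m\le a/2$. Its term is at least $w_m\mu_m/4\ge\sqrt a/16\ge|S|^\theta/32$.

Thus $(\boldsymbol x^*,1/32)$ is feasible.

Now fix the random bits, and let $\boldsymbol x$ be the output on $-h(|\cdot|)$. It is independent of $R$. If it is outside the core of that game, then it is also outside the core of $-f$, since $f(S)\le h(|S|)$.

Otherwise $-\boldsymbol x$ lies in the base polytope of $h(|\cdot|)$. This polytope is the weighted Minkowski sum of the base polytopes of the tents (Fujishige 2005), and the polytope of $t_m$ has vertices $\boldsymbol1_A-\frac mn\boldsymbol1_V$ with $|A|=m$. By convexity,
$$\mathbb E|\boldsymbol x(R)|\le\sum_{m\in D}w_m\sqrt{\mu_m}+n^\theta\cdot\frac{2k}n\le\log n+2.$$
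So $\boldsymbol x(R)\le10(\log n+2)$ with probability at least $9/10$.

By Lemma 4, with probability at least $4/5$ the output on $-f$ is either outside the core or gives $R$ surplus $O(L\log n)$. Success requires surplus at least $k^\theta/(32\alpha)$, which proves the bound. ∎

## Induced Subgraph Game

The lower bounds above concern games given by an oracle. We now show that they do not extend to the main application of Hatano and Yoshida.

### Definitions

Let $G=(V,E,w)$ be an explicitly given hypergraph with nonnegative weights. In the *induced subgraph game* (Deng and Papadimitriou 1994; Hatano and Yoshida 2017), $\nu(S)$ is the weight of the hyperedges contained in $S$. For a partition $\mathcal P$, let $c(\mathcal P)$ be the weight of the hyperedges contained in no part, and write $c(S)=c(\{S,V\setminus S\})$. Define
$$\Phi_g=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{\sum_{S\in\mathcal P}g(|S|)}.$$
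Hatano and Yoshida (2017, Theorems 4 and 6) proved that $\epsilon_{\rm s}=\Phi_g$ for $g=1$, and that
$$n\epsilon_{\rm w}=\min_{|\mathcal P|\ge2}\frac{\sum_{S\in\mathcal P}c(S)-c(\mathcal P)}{|\mathcal P|-1}.\tag{7}$$

For $K\ge1$, call a margin *$K$-regular* if
$$g(n-k)\le K\big(g(k)+g(n-1)\big)\quad\text{for all }k\le n/2.$$
Nondecreasing margins are $1$-regular, as are symmetric ones, meaning those with $g(k)=g(n-k)$. The margins of Lemma 3 are $6$-regular, since $\gamma(n-k)\le\gamma(k)+\gamma(n)\le\gamma(k)+2\gamma(n-1)$.

### Characterization and algorithm

Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 6.** *For every induced subgraph game and every $K$-regular margin,*
$$\frac{\Phi_g}{72KH_n}\le\epsilon_g\le\Phi_g.$$
*A feasible solution of (2) with $\epsilon\ge\Phi_g/(72KH_n)$ can be computed in deterministic polynomial time.*

*Proof.* The upper bound is (3). We may assume that $G$ is connected, since otherwise $\Phi_g=0$. Let $\phi(k)=g(k)/k$, which is nonincreasing on $[n]$ with $\phi(n)=0$.

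*A flow program.* A path is a sequence $v_0,e_1,v_1,\dots,e_j,v_j$ of vertices and distinct hyperedges with $v_{i-1},v_i\in e_i$. We send flow along paths, with at most $w(e)$ passing through each $e$ in total. Let $F(u,v)$ be the amount sent from $u$ to $v$. Maximize $\epsilon$ subject to
$$\sum_{v\notin S}F(u,v)\ge\epsilon\,\phi(|S|)\qquad\text{for all }u\in S\subseteq V\text{ with }|S|\le n/2.$$
The flows have a compact description on the incidence graph of $G$, and these constraints can be separated by sorting. So the optimum $\epsilon_1$ can be computed in polynomial time.

Turn an optimal flow into a division $\boldsymbol x^1$ as follows. For each unit of flow and each step $v_{i-1},e_i,v_i$, pay one half to each of $v_{i-1}$ and $v_i$ out of $w(e_i)$. Give the unused weight of each hyperedge to any of its members.

The surplus of a set is what it receives from hyperedges not contained in it. Every path from $S$ to $V\setminus S$ has a step with exactly one end in $S$. Hence, for $|S|\le n/2$, both $S$ and $V\setminus S$ have surplus at least $\epsilon_1g(|S|)/2$.

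*The value of the flow program.* We claim that $\epsilon_1\ge\Phi_g/(18H_n)$. Duality gives lengths $\ell(e)\ge0$, with path distance $\operatorname{dist}$, and multipliers $\lambda_{u,S}\ge0$ such that
$$\sum_ew(e)\ell(e)=\epsilon_1,\qquad\sum_{u,S}\lambda_{u,S}\,\phi(|S|)=1,\qquad\sum_{S:\,v\notin S}\lambda_{u,S}\le\operatorname{dist}(u,v)\ \text{ for all }u,v.$$

Let $B(u,r)$ be the closed ball of radius $r$ around $u$. Fix $u$, and for $k\le n/2$ let $W_k=\sum_{|S|\le k}\lambda_{u,S}$. Suppose that $r<W_k/3$. Each $v\in B(u,r)$ then lies in sets of size at most $k$ whose multipliers sum to more than $2W_k/3$. Double counting gives $|B(u,r)|<3k/2$, and concavity gives $\phi(|B(u,r)|)\ge\phi(k)/3$. Applying this on each interval $[W_{k-1}/3,W_k/3)$ and summing over $u$, we get
$$\sum_u\int_0^\infty\phi(|B(u,r)|)\,dr\ge\frac19.\tag{8}$$

Order $V$ uniformly at random. For $r>0$, assign each vertex to the first vertex within distance $r/2$ of it, and let $\mathcal P_r$ be the resulting partition. The part containing $u$ lies in $B(u,r)$, so
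$$c(\mathcal P_r)\ge\Phi_g\sum_{S\in\mathcal P_r}g(|S|)\ge\Phi_g\sum_u\phi(|B(u,r)|).\tag{9}$$
This also holds when $\mathcal P_r=\{V\}$, because $g(n)=0$.

Fix a hyperedge $e$, and list the vertices as $u_1,\dots,u_n$ so that their distances $d_1\le\dots\le d_n$ to $e$ are sorted. Suppose that $\mathcal P_r$ cuts $e$. Let $u_j$ be the first vertex in the random order that is within $r/2$ of some member of $e$. It is not within $r/2$ of all members, so $d_j\le r/2<d_j+\ell(e)$. It also precedes $u_1,\dots,u_{j-1}$, an event of probability $1/j$. Therefore
$$\int_0^\infty\Pr[\mathcal P_r\text{ cuts }e]\,dr\le2H_n\ell(e).$$
Taking expectations in (9), integrating, and using (8) gives $\Phi_g/9\le2H_n\epsilon_1$, as claimed.

*Large coalitions.* Let $\boldsymbol x^2$ be a weak least core division, which can be computed in polynomial time by Theorem 4. Every nontrivial $k$-set $S$ satisfies
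$$c(S)\ge\Phi_g\big(g(k)+g(n-k)\big)\ge\Phi_g\,g(n-1).$$
Each hyperedge cut by $\mathcal P$ is counted at least twice in $\sum_{S\in\mathcal P}c(S)$. So (7) gives $n\epsilon_{\rm w}\ge\Phi_g\,g(n-1)/2$.

Output
$$\boldsymbol x=\frac{\boldsymbol x^1+\boldsymbol x^2}2,\qquad\epsilon=\frac1{4K}\min\Big\{\epsilon_1,\frac{n\epsilon_{\rm w}}{g(n-1)}\Big\}\ge\frac{\Phi_g}{72KH_n}.$$
For $k\le n/2$, a $k$-set has surplus at least $\epsilon_1g(k)/4\ge\epsilon g(k)$. Its complement has surplus at least
$$\frac{\epsilon_1g(k)+n\epsilon_{\rm w}}4\ge K\epsilon\big(g(k)+g(n-1)\big)\ge\epsilon\,g(n-k).\qquad∎$$

For a graph and $g(k)=k(n-k)$, the quantity $2\Phi_g$ is the uniform sparsest cut value. In that case Theorem 6 recovers the $O(\log n)$ guarantee of Leighton and Rao (1999).

## Airport Game

In the airport game (Littlechild and Owen 1973), we are given costs $0\le c_1\le\dots\le c_n$, and $\nu(S)=-\max_{i\in S}c_i$ for nonempty $S$. This game also models the shared taxi.

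**Theorem 7.** *For every margin $g$, the airport game has*
$$\epsilon_g=\min_{k\in[n-1]}\frac{c_k}{k\,g(n-1)+g(k)}.$$
*This value is attained by charging $\epsilon_g\,g(n-1)$ to each player $i<n$ and the remainder to player $n$.*

*Proof.* Let $(\boldsymbol x,\epsilon)$ be feasible. For $i<n$, the constraint for $V\setminus\{i\}$ says that $i$ pays at least $\epsilon g(n-1)$. The constraint for $[k]$ then gives $c_k-\epsilon kg(n-1)\ge\epsilon g(k)$. So $\epsilon$ is at most the stated minimum.

Conversely, let $\epsilon$ be that minimum and use the stated charges. A $k$-set containing $n$ has surplus $\epsilon(n-k)g(n-1)\ge\epsilon g(k)$, by concavity. A $k$-set avoiding $n$ has surplus at least $c_k-\epsilon kg(n-1)\ge\epsilon g(k)$. ∎

The margins $g(k)=1$ and $g(k)=k$ give Theorems 8–11 of Hatano and Yoshida (2017).

## Conclusion

We determined the approximability of the least core value of supermodular games in the value oracle model, for every concave size-dependent margin and up to a factor $O(\log^{3/2}n)$. The strong and weak least cores have a special place in this family. Among nondecreasing margins, their average is as good as any efficient algorithm, up to logarithmic factors. For induced subgraph games with regular margins, the polynomial barrier disappears.

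Three questions remain. The first is to close the logarithmic gap for general margins. The second concerns algorithms that output a division without a guarantee: Theorem 2 does not apply to them, and we bounded them only for power margins. The third is to classify margins that are not concave or that depend on the identities of the players.

## References

Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; and Simonovits, M. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48:63–105.

Calinescu, G.; Karloff, H.; and Rabani, Y. 2004. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* 34(2):358–372.

Deng, X., and Papadimitriou, C. H. 1994. On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19(2):257–266.

Derks, J., and Haller, H. 1999. Weighted nucleoli. *International Journal of Game Theory* 28:173–187.

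Even, G.; Naor, J.; Rao, S.; and Schieber, B. 1999. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing* 28(6):2187–2214.

Faigle, U.; Kern, W.; and Kuipers, J. 2001. On the computation of the nucleolus of a cooperative game. *International Journal of Game Theory* 30(1):79–98.

Faigle, U.; Kern, W.; and Paulusma, D. 2000. Note on the computational complexity of least core concepts for min-cost spanning tree games. *Mathematical Methods of Operations Research* 52(1):23–38.

Fakcharoenphol, J.; Rao, S.; and Talwar, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69(3):485–497.

Fujishige, S. 2005. *Submodular Functions and Optimization*. Elsevier, 2nd edition.

Goemans, M. X.; Harvey, N. J. A.; Iwata, S.; and Mirrokni, V. 2009. Approximating submodular functions everywhere. In *SODA*, 535–544.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

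Hatano, D., and Yoshida, Y. 2017. Computing least cores of supermodular cooperative games. In *AAAI*.

Kuipers, J. 1996. A polynomial time algorithm for computing the nucleolus of convex games. Technical report, Maastricht University.

Leighton, T., and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46(6):787–832.

Li, Y., and Conitzer, V. 2015. Cooperative game solution concepts that maximize stability under noise. In *AAAI*, 979–985.

Littlechild, S. C., and Owen, G. 1973. A simple expression for the Shapley value in a special case. *Management Science* 20(3):370–372.

Maggiorano, G.; Sosso, A.; and Stauffer, G. 2025. Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380.

Shapley, L. S. 1971. Cores of convex games. *International Journal of Game Theory* 1(1):11–26.

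Shapley, L. S., and Shubik, M. 1966. Quasi-cores in a monetary economy with nonconvex preferences. *Econometrica* 34(4):805–827.

Svitkina, Z., and Fleischer, L. 2011. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40(6):1715–1737.

Vatutin, V. A., and Mikhailov, V. G. 1982. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications* 27(4):734–743.
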